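# Capacity per Unit-Energy of Gaussian Random Many-Access Channels with Overhearing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Gaussian many-access channel with random user activity in which the users overhear one another. The average number of active users $k_n$ tends to infinity with the blocklength $n$. All links carry fixed random signs that only the receiver knows, so the users cannot beamform to it. Let $\Gamma_n$ be $k_n$ times the power gain of a link between two users. We show that the capacity per unit-energy is zero if $k_n\log k_n/(1+\Gamma_n)$ is superlinear in $n$. If this quantity is sublinear, we determine the capacity per unit-energy exactly: it is that of a single transmitter that knows all messages. In particular, if $\Gamma_n/\log k_n\to\infty$, then linearly many users with one bit each attain the Shannon limit with vanishing *joint* error probability. For linear growth, fixed payload and activity probability, and reciprocal links of fixed strength, the Shannon limit is attained even when no terminal knows any channel gain.

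## I. Introduction

The many-access channel (MnAC) of Chen *et al.* [1] is a multiple-access channel whose $\ell_n$ users grow in number with the blocklength $n$ and are active at random, $k_n$ of them on average. A central question is how much energy a bit costs when each user has little to send. Polyanskiy [4] posed it for linearly many users, a fixed payload, and a per-user error probability. His bounds were sharpened in [5] and extended to fading in [6]. In that setting, no user can spend less energy than it would need alone, and this amount diverges as the error probability vanishes [7].

Ravi and Koch [2], [3] required all messages to be decoded correctly. They proved that the capacity per unit-energy equals the single-user value if $k_n\log\ell_n=o(n)$ and is zero if $k_n\log\ell_n=\omega(n)$. The reason is that every user needs an energy of order $\log\ell_n$. A single transmitter holding all the bits would pay no such price, since it could protect them with one long codeword.

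In these works, the users do not hear each other. This paper determines, in order of growth, how much overhearing closes the gap to the single transmitter. Let $\gamma_n$ be the power gain between two users, relative to the gain to the receiver, and let $\Gamma_n=\gamma_nk_n$. We assume that $k_n\to\infty$ and that the links have random signs known only to the receiver. We show that there is a sharp transition where $k_n\log k_n$ is of order $(1+\Gamma_n)n$. Above it, no positive rate per unit-energy is achievable. Below it, the Shannon limit is achievable for every payload and every activity probability.

For example, suppose that $n/2$ users send one bit each. Without overhearing, a per-user error probability of $10^{-3}$ requires an $E_b/N_0$ of about $6.8$ dB or more, and a vanishing joint error probability requires unbounded energy. With $\gamma_n=\omega(\log n/n)$, the joint error probability vanishes at any $E_b/N_0$ above $0$ dB, and this value is optimal. Each user listens during one channel use only.

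Users that overhear each other have long been studied for a fixed number of users and long messages [8], [9]; see [10] for the effect of a small amount of cooperation. Closer to our question is the binary noisy broadcast problem, in which $k$ terminals hold one bit each. Gallager [11] showed that $O(\log\log k)$ broadcasts per terminal suffice. Goyal *et al.* [12] showed that this is optimal for a fixed schedule, and Efremenko *et al.* [13] obtained a constant with adaptive scheduling. These results give orders of magnitude. To our knowledge, no earlier result attains the Shannon limit with bounded payloads through noisy overhearing.

Our scheme takes from quantize-map-and-forward and noisy network coding [14], [15] the idea that a relay maps its observation to a random codeword without decoding. Those schemes average over a long block at each relay. Here a relay may have a single sample, and the averaging is across relays. The map is a smooth curve, in the spirit of [18], so that the tiny effects of one bit on many samples add up.

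Section II defines the model. Section III states and proves the main results. Section IV treats unknown channel gains. The lemmas are proved in the appendices.

## II. Problem Formulation and Preliminaries

### A. Model and Definitions

The messages $W_1,\ldots,W_{\ell_n}$ are independent. As in [2], $W_i=0$ with probability $1-\alpha_n$, in which case user $i$ is inactive, and otherwise $W_i$ is uniform on $\{1,\ldots,M_n\}$. We set $k_n=\alpha_n\ell_n$ and **assume throughout that $k_n\to\infty$**. At time $t=1,\ldots,n$, the receiver and user $j$ observe, respectively,
$$
Y_{0t}=\sum_i g_iX_{it}+Z_{0t},\qquad Y_{jt}=\sqrt{\gamma_n}\sum_{i\ne j}h_{ji}X_{it}+Z_{jt}.
$$
The noise variables are i.i.d. $\mathcal N(0,N_0/2)$.

The gains $g_i$ and $h_{ji}$ are uniform on $\{\pm1\}$ and constant over the block. The variables $g_i$ and the pairs $(h_{ij},h_{ji})$, $i<j$, are independent of each other, of the messages, and of the noise. Reciprocal links, $h_{ij}=h_{ji}$, are thus allowed but not required. The receiver knows all gains and the users know none. As with phase fading [16], the signs $g_i$ rule out beamforming to the receiver. There is no feedback from the receiver.

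**Definition 1.** An $(n,M_n,E_n,\epsilon)$ code consists of:

1. Encoders $X_{it}=f_{it}(W_i,Y_i^{t-1})$ that output zero if $W_i=0$ and satisfy $\sum_t f_{it}(w,y^{t-1})^2\le E_n$ for every $w$ and every sequence $y$.
2. A decoder whose estimate $\hat{\mathbf W}$ of $\mathbf W=(W_1,\ldots,W_{\ell_n})$ satisfies $P_e^{(n)}\triangleq\Pr\{\hat{\mathbf W}\ne\mathbf W\}\le\epsilon$. The probability is over messages, gains, and noise.

The code is *half-duplex* if no user makes use of an observation from a time at which it transmits.

**Definition 2.** A rate per unit-energy $\dot R$ is achievable if there are codes with $P_e^{(n)}\to0$ and $\liminf_n(\log M_n)/E_n\ge\dot R$. The supremum of these rates is the capacity per unit-energy $\dot C$.

The results involve the quantities
$$
B_n\triangleq\ell_nH_2(\alpha_n)+k_n\ln M_n,\qquad \Gamma_n\triangleq\gamma_nk_n,\qquad \Lambda_n\triangleq\frac{k_n\ln k_n}{(1+\Gamma_n)n},
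$$
where $H_2$ is the binary entropy function in nats. Thus $B_n$ is the entropy of $\mathbf W$.

### B. Notation and Two Basic Facts

The symbols $O,o,\Omega,\omega,\Theta$ have their usual meaning, and $\log$ is to base 2. "With high probability" (w.h.p.) means with probability tending to one. In the proofs we set $N_0=2$ and mostly drop the subscript $n$. We write $|\mathbf w|$ for the number of nonzero entries of $\mathbf w$, and $d_H$ for the Hamming distance.

Let $\mathcal T$ be the set of message vectors with $\bigl||\mathbf w|-k\bigr|\le k^{2/3}\sqrt{1-\alpha}$. By Chebyshev's inequality, $\mathbf W\in\mathcal T$ w.h.p. For $\alpha<1$,
$$
-\ln\Pr\{\mathbf W=\mathbf w\}=B+(|\mathbf w|-k)\ln\frac{M(1-\alpha)}{\alpha}.
$$
We have $k\ln(M/\alpha)\le B$ and $\sqrt{y}\ln(1/y)\le1$. Hence, for $M\ge2$,
$$
\Pr\{\mathbf W=\mathbf w\}=e^{-(1+o(1))B}\ \text{ uniformly on }\mathcal T,\qquad |\mathcal T|\le e^{(1+o(1))B}. \tag{1}
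$$
For $\alpha=1$, this is immediate.

We shall also use that, for $\mathbf G\sim\mathcal N(0,vI_N)$ and $\mathbf y\in\mathbb R^N$,
$$
\mathsf E\,e^{-\|\mathbf y-\mathbf G\|^2/2}=(1+v)^{-N/2}\exp\Bigl(-\frac{\|\mathbf y\|^2}{2(1+v)}\Bigr). \tag{2}
$$

## III. Capacity per Unit-Energy

### A. Main Results

**Theorem 1.** Assume that $k_n\to\infty$ and that $\kappa=\lim k_n/n$ and $\beta=\lim\ell_nH_2(\alpha_n)/n$ exist in $[0,\infty]$.

1. If $\kappa+\beta<\infty$ and $\Lambda_n\to0$, then
$$
\dot C=\frac{\log e}{N_0}\,\sup_{r\in\mathcal R}\frac{2r}{e^{2(r+\beta)}-1}, \tag{3}
$$
where $\mathcal R=(0,\infty)$ if $\kappa=0$, and $\mathcal R=\{\kappa\ln M:M=2,3,\ldots\}$ if $\kappa>0$.
2. If $\kappa+\beta<\infty$ and $\Lambda_n$ is bounded, then $\dot C>0$.
3. If $\kappa+\beta=\infty$ or $\Lambda_n$ is unbounded, then $\dot C=0$.

*Proof:* See Subsection III-B.

For $\Gamma_n=0$, we recover the transition found in [2], where $k_n\log\ell_n$ is of order $n$. The theorem splits this quantity into two parts. The part $k_n\log(\ell_n/k_n)$ is information about who is active and cannot be avoided. The part $k_n\log k_n$ is the price of joint reliability, and overhearing divides it by $1+\Gamma_n$.

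When all users are active and $k_n/n\to\kappa\in(0,\infty)$, the theorem gives
$$
\dot C=\begin{cases}0,&\Gamma_n=o(\log n),\\[1mm] \dfrac1{N_0}\dfrac{2\kappa}{4^\kappa-1},&\Gamma_n=\omega(\log n).\end{cases}
$$
The second value is the Shannon limit at $\kappa$ bits per channel use. The next theorem shows that the Shannon limit is attained at every payload.

**Theorem 2.** Assume that $k_n\to\infty$, $M_n\ge2$, and $B_n/n\to\mu\in(0,\infty)$. Let
$$
E_n^{\rm S}\triangleq\frac{N_0}{2}\frac{n}{k_n}\bigl(e^{2\mu}-1\bigr).
$$

1. If $\Lambda_n\to0$, then for every $\delta>0$ there are half-duplex codes with $P_e^{(n)}\to0$ and $E_n\le(1+\delta)E_n^{\rm S}$.
2. If $\Lambda_n$ is bounded, then there are half-duplex codes with $P_e^{(n)}\to0$ and $E_n=O(E_n^{\rm S})$.
3. All codes with $P_e^{(n)}\to0$ satisfy
$$
E_n\ge(1-o(1))\max\Bigl\{E_n^{\rm S},\ \frac{N_0\ln k_n}{4(1+\Gamma_n)}\Bigr\}.
$$

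*Proof:* See Subsection III-C.

Part 3) covers full-duplex users and any number of rounds of interaction. The proofs of Parts 1) and 2) also apply to every fixed choice of the signs $g_i$, including the choice $g_i=1$ of [2]. In that case the users could beamform, and we claim no matching converse. Our decoders use exhaustive search, and we do not determine $\dot C$ when $\Lambda_n=\Theta(1)$.

### B. Proof of Theorem 1

For the direct parts, fix $r\in\mathcal R$. Choose $M_n=\lceil e^{rn/k}\rceil$ if $\kappa=0$, and $M_n=e^{r/\kappa}$ otherwise. Then $(k\ln M)/n\to r$ and $B/n\to r+\beta$. Part 1) of Theorem 2 yields the lower bound in (3), and Part 2) of Theorem 2 yields Part 2).

For the converse parts we need the following lemma, which makes no assumption on $B/n$. Its second inequality is a counterpart of [2, Lemma 3] for interacting users.

**Lemma 1.** If $M\ge2$ and $P_e^{(n)}\to0$, then
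$$
(1-o(1))B\le\frac n2\ln\Bigl(1+\frac{kE}{n}\Bigr) \tag{4}
$$
and
$$
E\ge(1-o(1))\frac{\ln k}{2(1+\Gamma)}. \tag{5}
$$

*Proof:* See Appendix A.

Consider codes that achieve $\dot R>0$, and set $r_n=(k\ln M)/n$ and $P_n=kE/n$. Then $P_n=O(r_n)$, so (4) gives
$$
(1-o(1))\bigl(r_n+\ell H_2(\alpha)/n\bigr)\le\tfrac12\ln\bigl(1+O(r_n)\bigr).
$$
Hence $r_n$ and $P_n$ are bounded, and $\kappa+\beta<\infty$. By (5), $P_n\ge(1-o(1))\Lambda_n/2$, so $\Lambda_n$ is bounded too. This proves Part 3).

Now pass to a subsequence on which $r_n\to r$. If $r>0$, then $r\in\mathcal R$ and (4) gives $\liminf P_n\ge e^{2(r+\beta)}-1$. Thus $\dot R$ does not exceed the right-hand side (RHS) of (3). If $r=0$, then $\kappa=0$ and $P_n\to0$, so $\beta=0$ by (4). In this case (4) gives $P_n\ge(2-o(1))r_n$. Hence $\dot R\le(\log e)/N_0$, which is the RHS of (3). This completes the proof of Part 1). ∎

### C. Proof of Theorem 2

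Part 3) follows from Lemma 1. For Parts 1) and 2), we note that, for large $n$,
$$
\ln 2\le\ln\frac{\ell M}{k}\le\frac Bk\le\frac{2\mu n}{k}. \tag{6}
$$
In particular, $k=O(n)$.

We use random codes. In each coding phase, an active user sends a vector with $N=\Theta(n)$ i.i.d. $\mathcal N(0,P/k)$ entries. To meet the energy constraint, it stays silent instead if this vector has energy above $(1+\eta)NP/k$, where $\eta>0$ is fixed. The probability that this affects any active user is at most $ke^{-\Omega(n)}\to0$, so we ignore it. It suffices to show that the error probability vanishes on average over the random code.

#### 1) Transmission without cooperation

When messages are long, independent codebooks deliver almost all of them. The following lemma is of a known type; cf. [4], [17].

**Lemma 2.** Fix $P>0$, $\lambda\in(0,1]$, and $\eta\in(0,1/4)$ such that $J\triangleq\frac\lambda2\ln(1+P)$ satisfies $(1-3\eta)J>\mu$. Let the users employ independent $\mathcal N(0,P/k)$ codebooks of length $N=\lfloor\lambda n\rfloor$. If the integers $d=d_n\in[1,k]$ satisfy
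$$
\ln\frac{2ek}{d}\le\frac{\eta^2Jn}{10k}, \tag{7}
$$
then the receiver can form an estimate $\tilde{\mathbf W}$ with $d_H(\tilde{\mathbf W},\mathbf W)\le2(d-1)$ w.h.p.

*Proof:* See Appendix B.

#### 2) The cooperative scheme

Divide the users into $R\ge2$ classes according to their index modulo $R$. A *probe code* of length $s$ and separation $\tau$ is a map $u:\{0,\ldots,M\}\to[-1,1]^s$ with $u(0)=0$ such that, whenever $w\ne w'$, we have $|u_t(w)-u_t(w')|\ge\tau$ for at least $s/4$ indices $t$.

*Probing.* There are $R$ rounds of $s$ channel uses. In each round one class listens, and every other user $i$ sends $x\,u(W_i)$, where $x>0$. This costs each user an energy of at most $Rsx^2$. User $j$ obtains the samples $V_{jt}=v_{jt}(\mathbf W)+Z_{jt}$, $t=1,\ldots,s$, where
$$
v_{jt}(\mathbf w)\triangleq\sqrt\gamma\,x\sum_{i\text{ outside the class of }j}h_{ji}\,u_t(w_i).
$$

*Relaying.* Fix $q\ge1$ and define the square-summable sequence
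$$
\psi(y)\triangleq e^{-y^2/(2q^2)}\Bigl(\frac{(y/q)^p}{\sqrt{p!}}\Bigr)_{p\ge0},\qquad\text{so that}\quad \langle\psi(y),\psi(y')\rangle=e^{-(y-y')^2/(2q^2)}.
$$
Let $A_{jt}$ be independent $N\times\infty$ arrays of i.i.d. $\mathcal N(0,\sigma^2)$ entries, where $\sigma^2=P/(ks)$. Almost surely, $A_{jt}\psi(y)$ converges for all $y$. In the next $N$ channel uses, each active user $j$ sends $\sum_tA_{jt}\psi(V_{jt})$. Given the samples, this vector has i.i.d. $\mathcal N(0,P/k)$ entries.

*Decoding.* Let $A$ be the concatenation of the arrays $g_jA_{jt}$. Its entries are again i.i.d. $\mathcal N(0,\sigma^2)$, and it is independent of the probing phase. In the relaying phase the receiver observes
$$
\mathbf Y=A\phi^*+\mathbf Z,\qquad \phi^*\triangleq\bigl(\mathbf 1(W_j\ne0)\,\psi(V_{jt})\bigr)_{j,t}.
$$
Let $\bar\psi(y)\triangleq\mathsf E\,\psi(y+Z)$ with $Z\sim\mathcal N(0,1)$, and define
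$$
\phi(\mathbf w)\triangleq\bigl(\mathbf 1(w_j\ne0)\,\bar\psi(v_{jt}(\mathbf w))\bigr)_{j,t}.
$$
The receiver minimizes $\|\mathbf Y-A\phi(\mathbf w)\|$ over a set of candidates $\mathbf w$. We say that $\mathbf w$ *beats* $\mathbf W$ if $\|\mathbf Y-A\phi(\mathbf w)\|\le\|\mathbf Y-A\phi(\mathbf W)\|$.

The next two lemmas treat candidates close to $\mathbf W$ and far from $\mathbf W$. Changing one message moves each sample only slightly, but it does so at $\Theta(k)$ users. Changing many messages moves most samples by much more than $q$, which yields an almost independent Gaussian codeword.

**Lemma 3.** Fix $R,q,P,\tau$, and $\nu>0$. There are constants $c_0,C_0>0$, depending only on these parameters, with the following property. Suppose that $N\ge\nu ks$, that $\Gamma sx^2\ge C_0\ln(\ell M)$, and that $\rho=\rho_n>0$ satisfies
$$
\rho\le\frac1{4R},\qquad \rho\Bigl(\ln\frac e\rho+\frac{2\mu n}{k}\Bigr)\le c_0. \tag{8}
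$$
Then w.h.p. no $\mathbf w$ with $1\le d_H(\mathbf w,\mathbf W)\le\rho k$ beats $\mathbf W$.

*Proof:* See Appendix C.

**Lemma 4.** For every $P>e^{2\mu}-1$ there are $R$ and $q$ with the following property. Suppose that $n=O(k)$, $s=1$, $u(w)=w/M$, $N=n-R$, and $\Gamma x^2\to\infty$. Then, for every fixed $\rho>0$, w.h.p. no $\mathbf w\in\mathcal T$ with $d_H(\mathbf w,\mathbf W)>\rho k$ beats $\mathbf W$.

*Proof:* See Appendix D.

#### 3) Combining the schemes

Fix $P>e^{2\mu}-1$, and let $\eta\in(0,1/4)$ be so small that $(1-3\eta)(1-\eta)\frac12\ln(1+P)>\mu$. We divide the blocklengths into three cases and treat each as a separate sequence. The constants $T$ and $\Gamma_0$ are chosen in the first case.

*Case 1: $n>Tk$ and $\Gamma\ge\Gamma_0$.* Let $\rho=(k/n)^2$. We first apply Lemma 2 with $\lambda=1-\eta$ and $d=\lceil\rho k/4\rceil$. Condition (7) holds if $T$ is large, since its left-hand side is at most $\ln(8e(n/k)^2)$. Hence $d_H(\tilde{\mathbf W},\mathbf W)\le\rho k/2$ w.h.p.

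We then run the cooperative scheme with $R=2$, $q=1$, $N=\lfloor\eta n/2\rfloor$, and $s=\lceil16\mu n/k\rceil$. Since $s=o(n)$, all phases fit into the block. By the Gilbert–Varshamov bound and (6), the set $\{\pm1\}^s$ contains at least $e^{s/8}\ge M$ words at pairwise Hamming distance at least $s/4$. These give a probe code with $\tau=1$.

For $T\ge1/\mu$, Lemma 3 applies with $\nu=\eta/(40\mu)$, and (8) holds if $T$ is large. We set $sx^2=C_0\ln(\ell M)/\Gamma$. The receiver searches the Hamming ball of radius $\rho k/2$ around $\tilde{\mathbf W}$. With high probability, this ball contains $\mathbf W$ and lies within distance $\rho k$ of it, so decoding succeeds by Lemma 3.

By (6), the probing energy is at most $2C_0(\ln k+2\mu n/k)/\Gamma$. With $\Gamma_0=\max\{1,4C_0\mu/\eta\}$, the total energy therefore satisfies
$$
E\le\frac nk\bigl((1+\eta)P+\eta+O(\Lambda_n)\bigr). \tag{9}
$$

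*Case 2: $n\le Tk$.* By (6), $M\le\ell M/k\le M_0\triangleq e^{2\mu T}$. We use only the cooperative scheme, with the parameters of Lemma 4, and the receiver searches $\mathcal T$. The probe code has separation $\tau=1/M_0$, and $N/k$ is bounded away from zero. Take $c_0,C_0$ from Lemma 3, fix a $\rho$ that satisfies (8), and set $x^2=C_0\ln(\ell M)/\Gamma$. Then $\Gamma x^2\to\infty$, so Lemmas 3 and 4 together show that decoding succeeds w.h.p.

Since $\Lambda_n$ is bounded and $n\le Tk$, we have $\Gamma\to\infty$. The probing energy is thus $O(\ln k/\Gamma)=O(\Lambda_nn/k)$, and (9) holds again.

*Case 3: $n>Tk$ and $\Gamma<\Gamma_0$.* Here $(k\ln k)/n\le(1+\Gamma_0)\Lambda_n$. We use only Lemma 2, with $\lambda=1$ and $d=1$. If $\Lambda_n\to0$, then (7) holds for large $n$. If $\Lambda_n$ is merely bounded, it holds after $P$ is increased to a sufficiently large constant. In both situations, $\tilde{\mathbf W}=\mathbf W$ w.h.p. and $E\le(1+\eta)Pn/k$.

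This proves Part 2). Part 1) follows because $P$ can be taken arbitrarily close to $e^{2\mu}-1$ and $\eta$ arbitrarily small. ∎

## IV. Unknown Channel Gains

The receiver of Section III uses the signs of all links between users. If these links are reciprocal and do not weaken with $n$, then in the regime of [4] this knowledge is unnecessary. We can even allow quasi-static fading on the links to the receiver, as in [6].

**Theorem 3.** Fix $\gamma>0$, $\alpha\in(0,1]$, and $M\ge2$, and let $k_n/n\to\kappa\in(0,\infty)$. Assume that $h_{ij}=h_{ji}$. Let the $g_i$ be i.i.d. with any fixed law of zero mean, unit variance, and finite fourth moment. Suppose that no terminal knows any $g_i$ or $h_{ij}$. Then the infimum of the energies $E$ that permit $P_e^{(n)}\to0$ is
$$
\frac{N_0}{2\kappa}\bigl(e^{2\mu}-1\bigr),\qquad \mu=\kappa\Bigl(\frac{H_2(\alpha)}{\alpha}+\ln M\Bigr).
$$

*Proof:* The proof of (4) applies without change and gives the converse. The direct part uses distributed beamforming among the users, an idea found in [19], and a projection decoder as in [6], [20].

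Let $D=\lceil\ln^3k\rceil$. Split the users into groups of size $D$ or $D+1$, and the groups into three equally large classes, numbered modulo 3. Match the groups of class $r$ one-to-one with those of class $r+1$. A group $\mathcal G$ of class $r$ passes its messages to its partner $\mathcal F$, which forwards them. The $K'$ active users of class $r+2$ act as helpers, and $K'=\Theta(k)$ w.h.p. Each pair $(\mathcal G,\mathcal F)$ has its own channel uses.

*Sharing.* Let $x=k^{-1/20}$, $a=k^{-3/5}$, and $b=\lceil\ln\ln k\rceil$. The active users of $\mathcal F$ send $x$ simultaneously. Helper $j$ observes a sample $\xi_j$ and sends $a\xi_j$ in the next channel use.

Next, $\mathcal G$ is split into $\lceil|\mathcal G|/b\rceil$ cells of at most $b$ users, and each cell is given two channel uses. In the first, the $i$-th user of the cell, whose message we denote by $W_{(i)}$, sends $x\sqrt{W_{(i)}(M+1)^{-i}}$. Helper $j$ observes a sample $V_j$ and sends $a\xi_j(V_j^2-1)$ in the second. The number $U=\sum_iW_{(i)}(M+1)^{-i}\in[0,1)$ determines all messages of the cell.

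Condition on $\mathbf W$, and let $f\in\mathcal F$ be active. By reciprocity and independence,
$$
\mathsf E[h_{fj}\xi_j]=\sqrt\gamma\,x,\qquad \mathsf E[h_{fj}\xi_j(V_j^2-1)]=\sqrt\gamma\,x\cdot\gamma x^2U.
$$
Each of these two random variables is i.i.d. over the helpers $j$, and each of its moments is bounded by a power of $\ln k$. By the Marcinkiewicz–Zygmund and Markov inequalities, its sum over $j$ is within $k^{0.55}$ of its mean, except with probability $O(k^{-3})$. There are $O(kD)$ such sums. Moreover, w.h.p. all noise variables are at most $\ln k$ in magnitude.

Hence, w.h.p., every such user $f$ receives from the helpers
$$
S+O(\ln k)\qquad\text{and, for each cell,}\qquad \gamma x^2US+O(\ln k),
$$
where $S=a\gamma xK'=\Theta(k^{0.35})$. The ratio gives $U$ to within $O(k^{-1/4}\ln k)=o((M+1)^{-b})$. So $f$ learns the message vector $\mathbf W_{\mathcal G}$ of $\mathcal G$.

Sharing takes $O(k/b)=o(n)$ channel uses in total. On the above event, each user spends an energy of at most $2x^2+a^2k(\ln k)^{O(1)}=o(1)$. A user stops transmitting in this phase if it would exceed that amount.

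*Forwarding.* Each pair now has $N=(1-o(1))nD/\ell$ channel uses. Fix $P>e^{2\mu}-1$ and a small $\eta>0$. Split $\mathcal F$ into $p=\lceil\ln^2k\rceil$ parts of nearly equal size. For each value $\mathbf w$ of $\mathbf W_{\mathcal G}$, draw $\mathbf c_1(\mathbf w),\ldots,\mathbf c_p(\mathbf w)\in\mathbb R^N$ with i.i.d. $\mathcal N(0,P/(\alpha D))$ entries. The active users of part $i$ send $\mathbf c_i(\mathbf W_{\mathcal G})$, unless its energy exceeds $(1+\eta)Pn/k$, which has probability $e^{-\Omega(D)}$. The receiver observes
$$
\mathbf Y=\sum_{i=1}^pG_i\,\mathbf c_i(\mathbf W_{\mathcal G})+\mathbf Z,\qquad G_i=\sum_{f\in\text{part }i}g_f\mathbf 1(W_f\ne0).
$$
The $G_i$ are independent, with $\sum_i\mathsf EG_i^2\ge\alpha D$ and $\mathsf EG_i^4=O((D/p)^2)$. A Chernoff bound, using $e^{-y}\le1-y+y^2/2$ for $y\ge0$, gives $\sum_iG_i^2\ge(1-\eta)\alpha D$ except with probability $e^{-\Omega(p)}$. Outside an event of probability $e^{-\Omega(p)}$, we therefore have
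$$
\|\mathbf Y\|^2\ge(1-2\eta)(1+P)N,\qquad\|\mathbf Z\|^2\le(1+\eta)N,
$$
and $\mathbf W_{\mathcal G}$ lies in a typical set of size at most $e^{(\mu+\eta)N}$.

The receiver chooses the typical $\mathbf w$ for which the span of the vectors $\mathbf c_i(\mathbf w)$ is closest to $\mathbf Y$. The correct span is within distance $\|\mathbf Z\|$. An incorrect span is uniformly distributed and independent of $\mathbf Y$. Its squared distance from $\mathbf Y$, divided by $\|\mathbf Y\|^2$, thus has the $\mathrm{Beta}(\frac{N-p}2,\frac p2)$ law. Since $p=o(N)$, this ratio falls below a fixed $y\in(0,1)$ with probability at most $y^{N/2}e^{o(N)}$.

Take $y=(1+\eta)/((1-2\eta)(1+P))$. For small $\eta$, the union bound over the typical set is $e^{-\Omega(N)}$. Each pair therefore fails with probability $e^{-\Omega(\ln^2k)}$, and a union bound over the pairs completes the proof. ∎

## Appendix A: Proof of Lemma 1

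The inputs are functions of the messages, the gains $h_{ji}$, and the users' noise. They are therefore independent of the $g_i$ and of the receiver's noise. Since the $g_i$ are independent with zero mean and unit variance,
$$
\mathsf E\|\mathbf Y_0\|^2=n+\sum_i\mathsf E\|\mathbf X_i\|^2\le n+kE.
$$
The Gaussian law maximizes entropy, so $I(\mathbf W;\mathbf Y_0,g,h)\le\frac n2\ln(1+kE/n)$.

The event $\{\hat{\mathbf W}=\mathbf W\in\mathcal T\}$ has probability $1-o(1)$. If $\mathbf W$ were independent of $(\mathbf Y_0,g,h)$, then by (1) it would have probability at most $e^{-(1-o(1))B}$. The data-processing inequality for relative entropy gives $I(\mathbf W;\mathbf Y_0,g,h)\ge(1-o(1))B-\ln2$. As $B\to\infty$, this proves (4).

To prove (5), condition on the gains and on the set $\mathcal K$ of active users. Its size is $K=(1+o(1))k$ w.h.p. Let $\mathbf W'$ be uniform on $\{1,\ldots,M\}^{\mathcal K}$, and let $L$ be independent and uniform on $\mathcal K$. Obtain $\mathbf W$ from $\mathbf W'$ by increasing entry $L$ cyclically by one. Then $\mathbf W$ has the correct law, and a receiver that knows $\mathbf W'$ and decodes $\mathbf W$ identifies $L$.

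Fix $\mathbf W'$. Let $Q_i$ be the joint law of the observations of the receiver and all active users when $L=i$, and let $Q$ be this law when $\mathbf W'$ itself is sent. Given the same past observations, only the input of user $i$ differs under $Q_i$ and $Q$, say by $\Delta_t$. The energy constraint holds for every observed sequence, so $\sum_t\Delta_t^2\le4E$. By the chain rule,
$$
D(Q_i\|Q)=\frac{1+\gamma(K-1)}2\,\mathsf E\sum_t\Delta_t^2\le2E(1+\gamma K).
$$
This also bounds the mutual information between $L$ and the observations. By Fano's inequality, the conditional probability of correct decoding is at most $(2E(1+\gamma K)+\ln2)/\ln K$, and (5) follows. ∎

## Appendix B: Proof of Lemma 2

We use a threshold decoder in the manner of [17]. Condition on $\mathbf W\in\mathcal T$, and let $K=|\mathbf W|$ and $K_0=k+k^{2/3}$. Represent $\mathbf w$ by the set $S(\mathbf w)=\{(i,w_i):w_i\ne0\}$. For a set $F$ of such pairs, let $\mathbf c(F)$ be the sum of the corresponding codewords, each multiplied by its sign $g_i$.

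Let $I_a=\frac N2\ln(1+aP/k)$. By concavity,
$$
I_a\ge(1-o(1))\,aJn/k\quad\text{uniformly in }a\le K_0. \tag{10}
$$
Moreover, $dn/k\to\infty$. Indeed, $n/k$ is bounded away from zero, and (7) forces $d\to\infty$ whenever $n/k$ stays bounded.

For $F\subseteq S$, define
$$
\imath(F;S)=I_{|F|}+\frac{\|\mathbf Y-\mathbf c(S\setminus F)\|^2}{2(1+|F|P/k)}-\frac{\|\mathbf Y-\mathbf c(S)\|^2}{2}.
$$
A vector $\mathbf w$ *passes* if $|\mathbf w|\le K_0$ and $\imath(F;S(\mathbf w))\ge(1-\eta)I_{|F|}$ for all $F\subseteq S(\mathbf w)$ with $|F|\ge d$. The estimate $\tilde{\mathbf W}$ is a passing vector with the largest number of nonzero entries.

We first show that $\mathbf W$ passes. Let $F\subseteq S(\mathbf W)$ have size $a$, and set $v=aP/k$. Then $\imath-I_a$ is distributed as $\frac12\sqrt{v/(1+v)}$ times the difference of two independent chi-square variables with $N$ degrees of freedom. For $\theta\in[0,1]$, Bernoulli's inequality gives
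$$
\mathsf E\,e^{-\theta(\imath-I_a)}=\Bigl(1-\frac{\theta^2v}{1+v}\Bigr)^{-N/2}\le e^{\theta^2I_a}.
$$
Taking $\theta=\eta/2$, we find that this test fails with probability at most $e^{-\eta^2I_a/4}$. For $a\ge d$, there are at most $(2ek/d)^a$ such sets $F$. By (7) and (10), $\mathbf W$ fails to pass with probability at most $\sum_{a\ge d}e^{-a\eta^2Jn/(10k)}\to0$.

Next, consider $\mathbf w$ with $K\le|\mathbf w|\le K_0$ for which $F=S(\mathbf w)\setminus S(\mathbf W)$ has size $a\ge d$. The vector $\mathbf c(F)$ is independent of $\mathbf Y-\mathbf c(S(\mathbf w)\setminus F)$. Hence $\mathsf E\,e^{\imath(F;S(\mathbf w))}=1$ by (2), and $\mathbf w$ passes with probability at most $e^{-(1-\eta)I_a}$.

Since $|\mathbf w|\ge K$, the set $S(\mathbf w)$ omits at most $a$ elements of $S(\mathbf W)$. The number of such $\mathbf w$ is thus at most
$$
\binom\ell aM^a\sum_{b\le a}\binom Kb\le\Bigl(\frac{\ell M}k\Bigr)^a\Bigl(\frac{2ek}d\Bigr)^{2a}\le\exp\Bigl[\frac{an}k\Bigl(\mu+\frac{\eta^2J}5+o(1)\Bigr)\Bigr].
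$$
By (10) and $\mu<(1-3\eta)J$, the probability that any of them passes is at most $\sum_{a\ge d}e^{-a\eta Jn/k}\to0$.

Consequently, w.h.p. $|\tilde{\mathbf W}|\ge K$ and $|S(\tilde{\mathbf W})\setminus S(\mathbf W)|\le d-1$. Together these imply $|S(\mathbf W)\setminus S(\tilde{\mathbf W})|\le d-1$, and the lemma follows. ∎

## Appendix C: Proof of Lemma 3

In this appendix and the next, we condition on a vector $\mathbf W\in\mathcal T$ for which every class has $k/R+O(k^{2/3})$ active users. This event occurs w.h.p. A Gaussian integral gives
$$
\langle\bar\psi(y),\bar\psi(y')\rangle=\chi\exp\Bigl(-\frac{(y-y')^2}{2(q^2+2)}\Bigr),\qquad\chi\triangleq\frac q{\sqrt{q^2+2}}. \tag{11}
$$
Let $\zeta=\phi^*-\phi(\mathbf W)$. Given the gains, the blocks $\zeta_{jt}$ of the active users are independent and have zero mean. They satisfy $\|\zeta_{jt}\|\le2$ and $\mathsf E\|\zeta_{jt}\|^2=1-\chi$. All other blocks are zero.

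*Step 1: Pairwise error probability.* Fix the gains and a vector $\mathbf w$ with $|\mathbf w|\le2k$. Let $\Delta=\phi(\mathbf W)-\phi(\mathbf w)$ and $D=\|\Delta\|^2$. The inner products in (11) are nonnegative, so $D\le4ks$. We claim that
$$
\Pr\{\mathbf w\text{ beats }\mathbf W\}\le2e^{-c_1D} \tag{12}
$$
for some $c_1>0$ that depends only on $P$ and $\nu$. We may assume that $D>0$.

The term $\langle\Delta_{jt},\zeta_{jt}\rangle$ ranges over an interval of length at most $2\|\Delta_{jt}\|$. By Hoeffding's inequality, $\theta\triangleq\langle\Delta,\zeta\rangle/D$ is at least $-1/4$, except with probability $e^{-D/32}$. Condition on such a $\zeta$, and write
$$
\mathbf a=A\Delta,\qquad\mathbf Y-A\phi(\mathbf W)=A\zeta+\mathbf Z=\theta\mathbf a+\mathbf b.
$$
The vector $\mathbf b$ is independent of $\mathbf a$. Its entries are i.i.d. zero-mean Gaussian with variance at most $1+\sigma^2\|\zeta\|^2\le v\triangleq1+8P$.

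If $\mathbf w$ beats $\mathbf W$, then $(1+2\theta)\|\mathbf a\|^2+2\langle\mathbf a,\mathbf b\rangle\le0$, so $\langle\mathbf a,\mathbf b\rangle\le-\|\mathbf a\|^2/4$. This has probability at most
$$
\mathsf E\,e^{-\|\mathbf a\|^2/(32v)}=\Bigl(1+\frac{\sigma^2D}{16v}\Bigr)^{-N/2}\le\exp\Bigl(-\frac{\nu PD}{64v}\Bigr),
$$
where we used $\sigma^2D\le4P\le16v$ and $N\sigma^2\ge\nu P$. This proves (12).

*Step 2: Distances.* Fix $\mathbf w$ with $d_H(\mathbf w,\mathbf W)=m\in[1,\rho k]$. Some class contains at most half of the $m$ users on which the two vectors differ. Let $\mathcal J$ be the set of users of this class that are active under both vectors. By (8), $|\mathcal J|\ge k/(2R)$ for large $n$.

Let $m'\ge m/2$ be the number of differing users outside this class, and let $m_t$ be the number of them with $|u_t(w_i)-u_t(W_i)|\ge\tau$. Then $m_t\le m'$ and $\sum_tm_t\ge m's/4$. Hence at least $s/8$ indices $t$ satisfy $m_t\ge m'/8\ge m/16$.

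For such $t$ and for $j\in\mathcal J$, the difference $v_{jt}(\mathbf W)-v_{jt}(\mathbf w)$ is a weighted sum of independent signs with variance at least $\gamma x^2\tau^2m/16$. Its fourth moment is at most three times its squared variance. By the Paley–Zygmund inequality,
$$
\bigl(v_{jt}(\mathbf W)-v_{jt}(\mathbf w)\bigr)^2\ge\gamma x^2\tau^2m/32 \tag{13}
$$
with probability at least $1/12$.

Let $F_j$ be the fraction of the indices $t=1,\ldots,s$ for which (13) holds, so that $\mathsf EF_j\ge1/96$. The $F_j$, $j\in\mathcal J$, depend on disjoint sets of links and are therefore independent. By Hoeffding's inequality, their average is at least $1/192$, except with probability $e^{-c_2k}$, where $c_2>0$ depends only on $R$. Summing the contributions of these pairs $(j,t)$ by means of (11), we then obtain
$$
\|\phi(\mathbf W)-\phi(\mathbf w)\|^2\ge c_3\,s\min\{k,\ \tau^2\Gamma x^2m\}, \tag{14}
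$$
where $c_3>0$ depends only on $R$ and $q$.

*Step 3: Union bound.* Let $c_0=\frac12\min\{c_2,c_1c_3\}$ and $C_0=2/(c_1c_3\tau^2)$. By (6) and (8), the number of vectors within distance $\rho k$ of $\mathbf W$ is at most
$$
\Bigl(\frac{e\ell M}{\rho k}\Bigr)^{\rho k}\le e^{c_0k}.
$$
Thus w.h.p. the gains are such that (14) holds for all of them. At most $(\ell M)^m$ vectors are at distance $m$. For such gains, (12) therefore bounds the probability that one of these vectors beats $\mathbf W$ by
$$
2e^{c_0k-c_1c_3sk}+2\sum_{m\ge1}(\ell M)^me^{-c_1c_3\tau^2s\Gamma x^2m}\le2e^{-c_0k}+2\sum_{m\ge1}(\ell M)^{-m}.
$$
This tends to zero. ∎

## Appendix D: Proof of Lemma 4

Let $\varepsilon>0$ be small. Choose $R\ge1/\varepsilon$, choose $q$ such that $1-\chi\le\varepsilon^2$, and define $L>0$ by $e^{-L^2/(2(q^2+2))}=\varepsilon$. Below, the constants in $O(\varepsilon)$ depend only on $P$, and $n$ is large. Call $\mathbf w\in\mathcal T$ *far* if $d_H(\mathbf w,\mathbf W)>\rho k$. Since $n=O(k)$, it follows from (6) that $M$ is bounded, and from (1) that $|\mathcal T|=e^{O(k)}$.

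*Step 1: Far candidates are almost orthogonal to the true one.* Fix a far $\mathbf w$. With at most one exception, every class contains at most half of the differing users. For $j$ in such a class, $v_{j1}(\mathbf W)-v_{j1}(\mathbf w)$ is a weighted sum of at least $\rho k/2$ independent signs, with weights of magnitude at least $\sqrt\gamma x/M$.

Erdős [21] showed that a sum of $m$ independent signs with weights of magnitude at least $c$ falls into a given interval of length $c$ with probability at most $2^{-m}\binom m{\lfloor m/2\rfloor}\le m^{-1/2}$. Therefore
$$
\Pr\bigl\{|v_{j1}(\mathbf W)-v_{j1}(\mathbf w)|\le L\bigr\}\le p_n\triangleq\Bigl(\frac{2LM}{\sqrt\gamma\,x}+1\Bigr)\sqrt{\frac2{\rho k}}.
$$
We have $p_n\to0$ because $\gamma kx^2\to\infty$.

Within a class, these events are independent. The probability that they occur for more than $\varepsilon k/R$ active users of the class is at most $2^{2k}p_n^{\varepsilon k/R}=e^{-\omega(k)}$. We may thus take a union bound over the classes and over $\mathcal T$. By (11), w.h.p. every far $\mathbf w$ satisfies
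$$
0\le\langle\phi(\mathbf W),\phi(\mathbf w)\rangle\le(1+o(1))\frac kR+\varepsilon k+\varepsilon|\mathbf W|\le4\varepsilon k. \tag{15}
$$
The three terms account for the exceptional class, the other users whose noiseless samples differ by at most $L$, and the remaining users. By Chebyshev's inequality, we also have $\|\zeta\|^2\le2\varepsilon^2k$ w.h.p.

*Step 2: Union bound.* Condition on gains and probing noise for which these bounds hold. Then $|\langle\phi^*,\phi(\mathbf w)\rangle|\le6\varepsilon k$ for every far $\mathbf w$. Since $\|\phi^*\|^2=|\mathbf W|$ and $\|\phi(\mathbf w)\|^2=\chi|\mathbf w|$, we can write
$$
\phi(\mathbf w)=\theta\phi^*+\phi^\perp,\qquad\phi^\perp\perp\phi^*,\qquad|\theta|\le7\varepsilon,\qquad v\triangleq\sigma^2\|\phi^\perp\|^2=P+O(\varepsilon).
$$

Let $b=1+2\varepsilon^2P+\varepsilon$. By the law of large numbers, w.h.p.
$$
\|A\phi^*\|^2\le2PN,\qquad\|\mathbf Y\|^2\ge(1+P-\varepsilon)N,\qquad\|A\zeta+\mathbf Z\|^2\le bN.
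$$
On the third event, $\mathbf w$ can beat $\mathbf W$ only if $\|\mathbf y-A\phi^\perp\|^2\le bN$, where $\mathbf y=\mathbf Y-\theta A\phi^*$. On the first two events, $\|\mathbf y\|^2\ge(1+P-O(\varepsilon))N$.

The first two events and $\mathbf y$ are determined by $(A\phi^*,\mathbf Z)$, which is independent of $A\phi^\perp\sim\mathcal N(0,vI_N)$. On these two events, Markov's inequality and (2) yield
$$
\Pr\bigl\{\|\mathbf y-A\phi^\perp\|^2\le bN\bigm|A\phi^*,\mathbf Z\bigr\}\le\frac{e^{bN/2}}{(1+v)^{N/2}}\exp\Bigl(-\frac{\|\mathbf y\|^2}{2(1+v)}\Bigr)\le e^{-N\left(\frac12\ln(1+P)-O(\varepsilon)\right)}.
$$
By (1), there are at most $e^{(\mu+o(1))N}$ far vectors. Since $\frac12\ln(1+P)>\mu$, the union bound tends to zero once $\varepsilon$ is small enough in terms of $P$ and $\mu$. ∎
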